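\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bj}{{\bm j}}
\newcommand{\bc}{{\bm c}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bxi}{{\bm \xi}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Compressive Sampling of Polynomial Chaos Expansions Beyond Coherence:\\ Sharp Thresholds and Curve Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hampton and Doostan showed that $\ell_1$-minimization recovers an $s$-sparse Polynomial Chaos (PC) expansion in $P$ basis functions from $O(\mu s\log P)$ samples, and they found the sampling that minimizes the coherence $\mu$. The minimum, $\mu_\star$, is exponential in the smaller of the dimension $d$ and the order $p$. We go below it in two ways. For the original $\ell_1$ problem, in high dimension and at moderate sparsity, we determine the sharp exponent of the number of samples. Legendre expansions need $2^{p+o(p)}$ coherence-optimal samples but only $3^{p/2+o(p)}$ Chebyshev samples, whereas $\mu_\star=3^{p-o(p)}$. Hermite expansions need $\mu_\star^{1/2+o(1)}$ Gaussian samples. We then remove the coherence altogether. With samples on random parabolas and explicit weights in the $\ell_1$ norm, $O(p\,s\log P)$ samples give exact recovery for every $d$, $p$ and support, at the price of sensitivity to noise. The weights cannot be dropped: without them, every choice of points requires a number of samples exponential in $\min(d,p)$.
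\end{abstract}
\end{frontmatter}

\section{Introduction}

Uncertainty quantification asks how the output $u$ of a model responds to a random input $\bm\Xi=(\Xi_1,\dots,\Xi_d)$. A common surrogate for $u$ is a Polynomial Chaos (PC) expansion
\begin{align*}
u(\bm\Xi)\approx\sum_{|\bk|\le p}c_\bk\psi_\bk(\bm\Xi)
\end{align*}
in the $P=\binom{p+d}{d}$ orthonormal polynomials of total order at most $p$. Each evaluation of $u$ may require a full simulation, so one wants to find $\bc$ from $N\ll P$ values. This can be done when few coefficients are significant.

Given points $\bxi^{(1)},\dots,\bxi^{(N)}$, let $\bm u=(u(\bxi^{(n)}))_n$ and $\bm\Psi(n,\bk)=\psi_\bk(\bxi^{(n)})$. For positive weights $\omega_\bk$ we consider
\begin{align}\label{eq:l1}
\mathop{\arg\min}_{\bc}\ \|\bc\|_\omega:=\sum_\bk\omega_\bk|c_\bk|\quad\text{subject to}\quad\|\bm\Psi\bc-\bm u\|_2\le\delta\sqrt N .
\end{align}
The problem is \emph{unweighted} if $\omega\equiv1$. For that problem Hampton and Doostan~\cite{HD} bound the number of samples through a coherence parameter, and construct a sampling distribution with the least possible coherence $\mu_\star$. Their result optimizes a sufficient condition. It leaves open how many samples $\ell_1$-minimization actually needs.

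\subsection{Contributions of This Work}

We prove three results on this question.

First, we keep the unweighted problem and the sampling distributions of~\cite{HD}, and prove guarantees that are exponentially smaller than $\mu_\star$ in high dimension (Theorems~\ref{thm:leg} and~\ref{thm:herm}). Lower bounds show that the exponents are sharp (Theorem~\ref{thm:sharp}). In particular, coherence-optimal sampling of Legendre polynomials needs exponentially more samples than Chebyshev sampling.

Second, we show that no choice of points frees the unweighted problem from exponential growth in $\min(d,p)$, even when $s=1$ (Theorem~\ref{thm:all}).

Third, we introduce \emph{curve sampling}. Together with explicit weights, it replaces the factor $\mu_\star$ in the exact recovery theorem of~\cite{HD} by $p$, for all $d$, $p$ and $s$ (Theorem~\ref{thm:curve}). For $d\ge p$ the number of samples is $O(s\log^2P)$.

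Several ideas in the proofs come from earlier work. Lecu\'e and Mendelson~\cite{LM} showed that spiky columns make $\ell_1$-minimization fail for matrices with independent entries. Our lower bounds in Theorem~\ref{thm:sharp} use that mechanism, and Theorem~\ref{thm:herm} is proved by a variant of the small-ball method used there. The sign functions in Lemma~\ref{lem:uni} are the classical ones of Korkine and Zolotarev from $L_1$ approximation, and Lemma~\ref{lem:ie} is in the spirit of approximate inclusion--exclusion~\cite{LN}. The proof of Theorem~\ref{thm:all} adapts the conditioning technique of~\cite{RT,BH}. Evaluation at powers of a random point on the torus, and random reduction to one variable, are standard in sparse interpolation~\cite{BT,GLL,AR}. Dual certificates built from Fej\'er-type kernels appear in~\cite{CF}.

Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:background} reviews the known guarantees. Section~\ref{sec:sampling} describes the sampling methods and states the theorems, which are proved in Section~\ref{sec:proofs}.

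\section{Problem Statement and Solution Approach}\label{sec:problem}

Let $\psi_0,\psi_1,\dots$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]$, or the Hermite polynomials, orthonormal for the standard normal distribution. Leading coefficients are positive. For $d,p\ge1$ set
\begin{align*}
\Lambda=\{\bk\in\mathbb N_0^d:\ |\bk|:=k_1+\dots+k_d\le p\},\qquad\psi_\bk(\bxi)=\prod_{i=1}^d\psi_{k_i}(\xi_i),
\end{align*}
and let $f$ be the product density for which the $\psi_\bk$ are orthonormal.

A vector $\bc\in\mathbb R^\Lambda$ is \emph{$s$-sparse} if it has at most $s$ nonzero entries. We assume nothing about their positions or signs. We say that $\bc$ is \emph{recovered} if it is the unique solution of~\eqref{eq:l1} with $\bm u=\bm\Psi\bc$ and $\delta=0$. In~\cite{HD} the constraint is multiplied by a positive diagonal matrix $\bm W$. This has no effect when $\delta=0$, so recovery by the unweighted problem means the same here as there. Adding samples never destroys recovery.

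\medskip\noindent{\bf Notation:} The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\beta>0$ is a confidence parameter. Logarithms are natural, $\ii^2=-1$, and $\bc_T$ is the restriction of $\bc$ to $T\subset\Lambda$.

\section{Definitions and Background}\label{sec:background}

\subsection{Sampling and Coherence Definitions}

Let $B(\bxi)=\max_{\bk\in\Lambda}|\psi_\bk(\bxi)|$. A sampling density $g$ with the same support as $f$ has coherence $\mu=\sup B^2f/g$. Its minimum is
\begin{align*}
\mu_\star=\int B^2f,
\end{align*}
attained by the \emph{coherence-optimal} density $B^2f/\mu_\star$. \emph{Standard} sampling uses $f$. For Legendre polynomials, \emph{Chebyshev} sampling (the asymptotic sampling of~\cite{HD}) uses independent coordinates $\cos\theta$, with $\theta$ uniform on $[0,\pi]$. In all three methods the samples are independent.

Considering only multilinear $\psi_\bk$ in the first $\min(d,p)$ variables gives, for both families,
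\begin{align}\label{eq:muexp}
\mu_\star\ge\big(\E\max\{1,\psi_1^2(\Xi_1)\}\big)^{\min(d,p)}\ge1.38^{\min(d,p)}.
\end{align}
For Legendre polynomials $|\psi_k|\le\sqrt{2k+1}\le3^{k/2}$, so $B^2\le3^p$.

\subsection{Convergence Theorems}

The result that we improve is the following.

\begin{thm}[\cite{HD}, Theorems 3.1 and 4.5, based on \cite{CP}]\label{thm:old}
Fix an $s$-sparse $\bc$. From $N\ge C(1+\beta)\mu_\star s\log P$ coherence-optimal samples, the unweighted problem recovers $\bc$ with probability at least $1-5/P-e^{-\beta}$.
\end{thm}

The same quantity $\mu_\star$ governs the later uniform guarantees in~\cite{ACDM,MNPSU}. To our knowledge it is the smallest factor known for $\ell_1$-minimization with arbitrary supports when both $d$ and $p$ are large. The explicit Legendre factors $3^p$ and $2^d$~\cite{RW,YGX} are coherences, and hence at least $\mu_\star$. The analysis in~\cite{JNZ} is univariate. Tran and Webster~\cite{TW} obtain a Legendre bound quadratic in $s$, in which the constant and the power of the logarithm depend on $d$. The weighted methods of~\cite{RW2,CDTW} avoid exponential factors by restricting the support, for example to lower sets. Adcock et al.~\cite{ACDM} ask whether some sampling achieves a number of samples linear in $s$ up to logarithms.

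\section{Sampling Methods}\label{sec:sampling}

\subsection{Standard, Chebyshev and Coherence-optimal Sampling}

We begin with two bounds for the unweighted problem. Both hold for all $d$ and $p$.

\begin{thm}\label{thm:leg}
For Legendre polynomials, let $\kappa=2$ for standard sampling and $\kappa=\sqrt3$ for Chebyshev sampling. Put $Q=(2sp)^{C\log(2s)}$ and fix $T\subset\Lambda$ with $|T|\le s$. If
\begin{align*}
N\ge(1+\beta)\,\kappa^p\,Q\log P,
\end{align*}
then the following holds with probability at least $1-e^{-\beta}$. Whenever $\bc$ satisfies the constraint in~\eqref{eq:l1}, every solution $\hat\bc$ of the unweighted problem obeys
\begin{align*}
\|\hat\bc-\bc\|_1\le16\|\bc_{T^c}\|_1+(\kappa/\sqrt3)^p\,Q\,\delta .
\end{align*}
In particular, every vector supported on $T$ is recovered.
\end{thm}

\begin{thm}\label{thm:herm}
For Hermite polynomials with standard sampling, if
\begin{align*}
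N\ge C(1+\beta)\,9^p\big(s+\sqrt{s\mu_\star}\big)\log P,
\end{align*}
then with probability at least $1-e^{-\beta}$ the unweighted problem recovers all $s$-sparse vectors.
\end{thm}

The next theorem compares these bounds with $\mu_\star$ and shows that their exponents are sharp.

\begin{thm}\label{thm:sharp}
Let $p\to\infty$ and $d/p\to\infty$, with $\log\log d=o(p)$ and $\log s=o(\sqrt p)$. Then $\mu_\star$ is as in the table, which also defines $\alpha$.
\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
Basis & Sampling & $\mu_\star$ & $\alpha$ & $\mu_\star^{\alpha+o(1)}$\\
\hline
Legendre & standard & $3^{p-o(p)}$ & $\log2/\log3$ & $2^{p+o(p)}$\\
Legendre & coherence-optimal & $3^{p-o(p)}$ & $\log2/\log3$ & $2^{p+o(p)}$\\
Legendre & Chebyshev & $3^{p-o(p)}$ & $1/2$ & $3^{p/2+o(p)}$\\
Hermite & standard & $e^{O(p)}(\log\frac dp)^p$ & $1/2$ & $(\log\frac dp)^{p/2+o(p)}$\\
\hline
\end{tabular}
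\end{center}
In each case, for every fixed $\epsilon>0$:
\begin{enumerate}
\item[(a)] If $N\ge\mu_\star^{\alpha+\epsilon}$, the unweighted problem recovers any fixed $s$-sparse vector with probability tending to one.
\item[(b)] If $N\le\mu_\star^{\alpha-\epsilon}$, there is a $1$-sparse vector that it recovers with probability tending to zero.
\end{enumerate}
In the first two cases, (b) holds for every choice of weights $\omega$ made before sampling.
\end{thm}

\noindent{\bf Remark:} Coherence bounds favor uniform over Chebyshev sampling when $d>p$~\cite{HD,YGX}. In the regime of Theorem~\ref{thm:sharp} the true order is the reverse, and the noise amplification for Chebyshev sampling in Theorem~\ref{thm:leg} is only $e^{o(p)}$. The comparison is asymptotic, since $Q$ is quasi-polynomial in $s$ and its constant is large. It does not contradict the experiments of~\cite{HD} at small $p$.

\subsection{Arbitrary Sampling}

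One may hope that better points would make the cost of the unweighted problem subexponential. They cannot.

\begin{thm}\label{thm:all}
Consider Legendre or Hermite polynomials, and $N\ge1$ points of $\mathbb R^d$ with an arbitrary joint distribution. If the unweighted problem recovers each fixed $1$-sparse vector with probability at least $1/2$, then
\begin{align*}
N\ge c\,e^{c\min(d,p)}.
\end{align*}
\end{thm}

\subsection{Curve Sampling}

On a large complex torus, each $\psi_\bk$ is close to a multiple of the character $\bm z^\bk$, and the characters have coherence one. The model can be run only at real inputs. However, $2p+1$ real samples on a suitable parabola determine the value of a polynomial of order $p$ at any prescribed complex point.

\subsubsection{Curve Sampling Method}

Let $R=5\sqrt p$ for Legendre polynomials and $R=5p$ for Hermite polynomials. Define
\begin{align}\label{eq:weights}
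\omega_\bk=R^{|\bk|}\times\big(\text{coefficient of }\bxi^\bk\text{ in }\psi_\bk\big).
\end{align}
These weights are at least one and use no information about $\bc$. Put $M=200s$ and $L=\lceil C(1+\beta)\log P\rceil$, and draw $\bm\theta_1,\dots,\bm\theta_L$ independently and uniformly from $[0,2\pi)^d$. For $1\le l\le L$ and $0\le r<M$, sample $u$ on the curve
\begin{align*}
\bx_{l,r}(t)=R\big(t\sin(r\bm\theta_l)-t^2\cos(r\bm\theta_l)\big)\quad\text{at}\quad t_q=\frac1{2R}\cos\frac{(2q-1)\pi}{4p+2},\quad q=1,\dots,2p+1.
\end{align*}
Here sine and cosine act coordinatewise. All sample points lie in $[-1,1]^d$.

\subsubsection{Theorem}

\begin{thm}\label{thm:curve}
For Legendre or Hermite polynomials and any $d,p,s\ge1$, curve sampling uses
\begin{align*}
N=(2p+1)ML\le C(1+\beta)\,p\,s\log P
\end{align*}
samples. Fix $T\subset\Lambda$ with $|T|\le s$. With probability at least $1-e^{-\beta}$, problem~\eqref{eq:l1} with the weights~\eqref{eq:weights} recovers every vector supported on $T$. On the same event, whenever $\bc$ satisfies the constraint in~\eqref{eq:l1}, every solution $\hat\bc$ obeys
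\begin{align*}
\|\hat\bc-\bc\|_\omega\le16\|\bc_{T^c}\|_\omega+20s(5R)^{2p+1}\delta .
\end{align*}
\end{thm}

Theorem~\ref{thm:curve} has the same dependence on $s$ and $\log P$ as Theorem~\ref{thm:old}, with $p$ in place of $\mu_\star$. By~\eqref{eq:muexp} it saves a factor of at least $c\,1.38^{\min(d,p)}/p$. If $d\ge p$ then $P\ge2^p$, so $N=O(s\log^2P)$. Both changes to the method are needed. Theorem~\ref{thm:all} rules out changing only the points, and for Legendre polynomials Theorem~\ref{thm:sharp}(b) rules out adding weights to coherence-optimal sampling.

\medskip\noindent{\bf Remark:} The proof uses only property~\eqref{eq:pert} of the basis. With $R$ large enough, it therefore applies to every tensor-product basis with $\deg\psi_k=k$.

\medskip\noindent{\bf Remark:} The bound on noise amplification is $s\,e^{O(p\log 2p)}$, which corresponds to $O(p\log 2p+\log s)$ extra digits in the data, and the tail is measured in the weighted norm. Theorem~\ref{thm:curve} thus improves the exact recovery theorem of~\cite{HD}, but not its noise bound, and it does not settle the stable version of the question in~\cite{ACDM}. In very low dimension, where $\mu_\star<p$, Theorem~\ref{thm:old} remains better.

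\section{Proofs}\label{sec:proofs}

\subsection{Key Recovery Lemma}

Theorems~\ref{thm:leg} and~\ref{thm:curve} rest on the following form of the usual dual certificate argument.

\begin{lem}\label{lem:dual}
Let $\bm y_\bk\in\mathbb R^N$ for $\bk\in T$, and put $V_{\bk\bj}=\omega_\bj^{-1}\sum_ny_\bk(n)\psi_\bj(\bxi^{(n)})$. Suppose that
\begin{align}\label{eq:dual}
\sum_{\bk\in T}|V_{\bk\bj}-\delta_{\bk\bj}|\le\begin{cases}1/10,&\bj\in T,\\ 7/10,&\bj\in\Lambda\setminus T.\end{cases}
\end{align}
If $\bc$ is feasible and $\hat\bc$ is optimal in~\eqref{eq:l1}, then
$\|\hat\bc-\bc\|_\omega\le16\|\bc_{T^c}\|_\omega+20\delta\sqrt N\sum_{\bk\in T}\|\bm y_\bk\|_2$.
\end{lem}

\begin{proof}
Put $h_\bj=\omega_\bj(\hat c_\bj-c_\bj)$, $\sigma=\|\bc_{T^c}\|_\omega$ and $\eta=2\delta\sqrt N\sum_\bk\|\bm y_\bk\|_2$. Feasibility gives $\sum_\bk|\sum_\bj V_{\bk\bj}h_\bj|\le\eta$. By~\eqref{eq:dual}, $0.9\|\bm h_T\|_1\le0.7\|\bm h_{T^c}\|_1+\eta$. Optimality gives $\|\bm h_{T^c}\|_1\le\|\bm h_T\|_1+2\sigma$. Hence $\|\bm h_T\|_1\le7\sigma+5\eta$ and $\|\bm h\|_1\le16\sigma+10\eta$.
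\end{proof}

\subsection{Key Legendre Lemmas}

A coherence argument tests the data against $\psi_k$ itself. We use flatter test functions, which are only approximately dual to the basis.

\begin{lem}\label{lem:uni}
Let $\E$ refer to the uniform law ($\kappa=2$) or the Chebyshev law ($\kappa=\sqrt3$) on $[-1,1]$, and let $\gamma=14/15$. There are functions $b_k,r_k$, $0\le k\le p$, such that for all $j\ge0$:
\begin{enumerate}
\item[(i)] $\|b_k\|_\infty\le(\kappa/\sqrt3)^k$ and $\|r_k\|_\infty\le4\sqrt p$;
\item[(ii)] $\E b_k\psi_k=1$, $|\E b_k\psi_j|\le\gamma$ if $j\ne k$, and $\E(b_k+r_k)\psi_j=\delta_{kj}$.
\end{enumerate}
Moreover $\E\psi_j^2\le(3/\kappa)^j$, and $|\E\psi_j|\le3/5$ for $j\ge1$.
\end{lem}

\begin{proof}
Let $g_n=4^{-n}\binom{2n}{n}$ and $a_n=\sqrt{2n+1}\,g_n$. The ratio $g_{n+1}/g_n=(2n+1)/(2n+2)$ increases, so $g_n$ is log-convex. Also $a_{n+1}^2/a_n^2=1-(2n+2)^{-2}$. Thus $a_n$ decreases from $a_0=1$ and $a_1=\sqrt3/2$ to the limit $\sqrt{2/\pi}$ given by Wallis' formula. We use the classical expansions
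\begin{align}\label{eq:fourier}
\psi_j(\cos\theta)=\sqrt{2j+1}\sum_{n=0}^jg_ng_{j-n}e^{\ii(j-2n)\theta},\qquad
\sgn\cos\theta=\frac4\pi\sum_{m\ge0}(-1)^m\frac{\cos(2m+1)\theta}{2m+1}.
\end{align}

\emph{Uniform law.} Set $b_k(\cos\theta)=a_k^{-1}\sgn\sin(k+1)\theta$ and $r_k=\psi_k-b_k$. The function $\psi_k(\cos\theta)\sin\theta$ is a sine polynomial with highest term $a_k\sin(k+1)\theta$. The sine series of $\sgn\sin(k+1)\theta$ has lowest term $\frac4\pi\sin(k+1)\theta$. Therefore $\E b_k\psi_k=\frac12\cdot\frac4\pi\cdot\frac\pi2=1$. Bessel's inequality gives $|\E b_k\psi_j|^2\le a_k^{-2}-1\le\pi/2-1<\gamma^2$ for $j\ne k$. The bound on $b_k$ is an equality for $k\le1$, and follows from $\sqrt{\pi/2}<4/3$ for $k\ge2$. The last sentence of the lemma follows from orthonormality.

\emph{Chebyshev law.} For $n\ge0$ let $H_j(n)=\E[\psi_j(\cos\theta)\cos n\theta]$. By~\eqref{eq:fourier}, this equals $\sqrt{2j+1}\,g_{(j-n)/2}g_{(j+n)/2}$ if $n\le j$ and $n\equiv j\pmod2$, and is zero otherwise. Along these values of $n$ it is increasing and log-convex, with
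\begin{align*}
H_j(j)=a_j,\qquad H_j(j-2)=\frac{j}{2j-1}\,a_j\quad(j\ge2).
\end{align*}
So $\E\psi_j=0$ for odd $j$, and $0\le\E\psi_j\le\frac23a_j<\frac35$ for even $j\ge2$. The Fourier coefficients of $\psi_j(\cos\theta)$ are nonnegative, are at most $a_j\le1$, and sum to $\sqrt{2j+1}$. Hence $\E\psi_j^2\le\sqrt{2j+1}\le3^{j/2}$.

Set $b_0=1$, which satisfies the claims on $b_k$ by what was just shown. For $k\ge1$ set $b_k(\cos\theta)=\frac{\pi}{4a_k}\sgn\cos k\theta$. Then $\|b_k\|_\infty\le\frac\pi4\sqrt{\pi/2}<1$, and
\begin{align*}
\E b_k\psi_j=\frac1{a_k}\sum_{m\ge0}(-1)^m\frac{H_j((2m+1)k)}{2m+1}.
\end{align*}
This is $1$ if $j=k$, and $0$ if $j<k$ or $j-k$ is odd. Otherwise $j\ge k+2\ge3$, and the moduli of the nonzero terms form a finite log-convex sequence. Such a sequence is a decreasing run followed by a possibly empty increasing run. The alternating sum over a monotone run is bounded in modulus by its largest term. Hence
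\begin{align*}
|\E b_k\psi_j|\le\frac{H_j(k)+a_j/3}{a_k}\le\frac{a_j}{a_k}\Big(\frac35+\frac13\Big)\le\gamma .
\end{align*}
Finally set $r_k(x)=\frac\pi2\sqrt{1-x^2}\,\psi_k(x)-b_k(x)$, which gives the last identity in (ii).

For both laws, $\|r_k\|_\infty\le\frac\pi2\sqrt{3p}+\sqrt{\pi/2}\le4\sqrt p$.
\end{proof}

The next lemma lets us reduce the correlations $\E b_k\psi_j$ by using the corrections $r_k$ in only a few coordinates at a time.

\begin{lem}\label{lem:ie}
Let $\gamma=14/15$, and let $Z$ be binomial with $t$ trials and success probability $1-\gamma^2$. For every integer $h\ge1$,
\begin{align*}
\gamma^h\Big|\sum_{l\ge0}(-1)^l\binom hl\Prob(Z\ge l)\Big|\le14\gamma^t .
\end{align*}
\end{lem}

\begin{proof}
The sum equals $\E(-1)^Z\binom{h-1}{Z}$. This is the constant term of the Laurent polynomial $(\gamma^2-(1-\gamma^2)/z)^t(1+z)^{h-1}$. With $w=1+z$ it becomes
\begin{align*}
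\frac1{2\pi\ii}\oint_{|w|=1/\gamma}\Big(\frac{\gamma^2w-1}{w-1}\Big)^t\frac{w^{h-1}}{w-1}\,dw .
\end{align*}
On the contour, $|\gamma^2w-1|=\gamma|w-1|$ and $|w-1|\ge1/14$. So the integral has modulus at most $14\gamma^{t-h}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:leg}}

Let $J$ be the set of coordinates in which some $\bk\in T$ is nonzero, so that $|J|\le sp$. Let $t=O(\log2s)$ be the least integer with $14\gamma^t\le1/(20s)$, and take $Z$ as in Lemma~\ref{lem:ie}. For $\bk\in T$ define
\begin{align*}
\Phi_\bk(\bxi)=\sum_{I\subset J}\Prob(Z\ge|I|)\prod_{i\in I}r_{k_i}(\xi_i)\prod_{i\in J\setminus I}b_{k_i}(\xi_i).
\end{align*}
Only sets with $|I|\le t$ contribute. Hence $\|\Phi_\bk\|_\infty\le(\kappa/\sqrt3)^pQ_0$, where $Q_0=(1+4sp^{3/2})^t$.

Fix $\bj\in\Lambda$ and let $D=\{i\in J:j_i\ne k_i\}$. By Lemma~\ref{lem:uni}, $\E r_{k_i}\psi_{j_i}$ is zero for $i\in J\setminus D$, and equals $-\E b_{k_i}\psi_{j_i}$ for $i\in D$. Independence of the coordinates gives
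\begin{align*}
\E\Phi_\bk\psi_\bj=\prod_{i\notin J}\E\psi_{j_i}\cdot\prod_{i\in D}\E b_{k_i}\psi_{j_i}\cdot\sum_{l\ge0}(-1)^l\binom{|D|}{l}\Prob(Z\ge l).
\end{align*}
If $\bj=\bk$, this is $1$. If $D\ne\emptyset$, its modulus is at most $1/(20s)$ by Lemma~\ref{lem:ie}. If $D=\emptyset$ and $\bj\ne\bk$, then $\bj$ has a nonzero entry outside $J$, so $\bj\notin T$ and the modulus is at most $3/5$. For a given $\bj$, at most one $\bk\in T$ has $D=\emptyset$. Thus $\sum_{\bk\in T}|\E\Phi_\bk\psi_\bj-\delta_{\bk\bj}|$ is at most $1/20$ for $\bj\in T$, and at most $13/20$ otherwise.

Put $y_\bk(n)=\Phi_\bk(\bxi^{(n)})/N$, so that $V_{\bk\bj}$ is the sample mean of $\Phi_\bk\psi_\bj$. We have
\begin{align*}
|\Phi_\bk\psi_\bj|\le(\kappa/\sqrt3)^pQ_0\,3^{p/2}=\kappa^pQ_0,\qquad
\E\Phi_\bk^2\psi_\bj^2\le(\kappa^2/3)^pQ_0^2\,(3/\kappa)^p=\kappa^pQ_0^2 .
\end{align*}
By Bernstein's inequality and a union bound, all these means are within $1/(20s)$ of their expectations, except with probability at most $2sP\exp(-cN/(s^2Q_0^2\kappa^p))$. This is at most $e^{-\beta}$ if the constant in $Q$ is large enough. Then~\eqref{eq:dual} holds. Since $\sqrt N\|\bm y_\bk\|_2\le\|\Phi_\bk\|_\infty$ and $20sQ_0\le Q$, Lemma~\ref{lem:dual} completes the proof.\qed

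\subsection{Proof of Theorem~\ref{thm:herm}}

Write $g_{\bm h}=\sum_\bk h_\bk\psi_\bk$. Gaussian hypercontractivity~\cite{Janson} states that $\|g\|_{L_4}\le3^{p/2}\|g\|_{L_2}$ for polynomials of order at most $p$. With H\"older's inequality it gives $\E|g_{\bm h}|\ge3^{-p}\|\bm h\|_2$. Let $B_0=2\cdot3^p\sqrt{\mu_\star}$ and $G=\{B\le B_0\}$. Then $\Prob(G^c)\le9^{-p}/4$, and the Cauchy--Schwarz inequality gives
\begin{align*}
\E|g_{\bm h}|\bm1_G\ge\tfrac123^{-p}\quad\text{for all }\bm h\in K:=\{\|\bm h\|_2=1,\ \|\bm h\|_1\le2\sqrt s\}.
\end{align*}
For $n$ samples, symmetrization, the contraction principle and the expectation form of Bernstein's inequality for a maximum of $P$ sums~\cite{BLM} give
\begin{align*}
\E\sup_{\bm h\in K}\Big|\frac1n\sum_{m=1}^n(|g_{\bm h}|\bm1_G)(\bxi^{(m)})-\E|g_{\bm h}|\bm1_G\Big|
&\le C\sqrt s\ \E\max_\bj\Big|\frac1n\sum_{m=1}^n\varepsilon_m(\psi_\bj\bm1_G)(\bxi^{(m)})\Big|\\
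&\le C\sqrt s\Big(\sqrt{\frac{\log P}{n}}+\frac{B_0\log P}{n}\Big),
\end{align*}
where the $\varepsilon_m$ are independent random signs. For $n=\lceil C9^p(s+\sqrt{s\mu_\star})\log P\rceil$ with $C$ large, this is at most $3^{-p}/(2e)$. By Markov's inequality, with probability at least $1-1/e$ no $g_{\bm h}$ with $\bm h\in K$ vanishes at all $n$ points.

Using $\lceil\beta\rceil$ disjoint batches, $K\cap\ker\bm\Psi=\emptyset$ with probability at least $1-e^{-\beta}$. Every nonzero $\bm h\in\ker\bm\Psi$ then satisfies $\|\bm h_T\|_1\le\sqrt s\|\bm h\|_2<\frac12\|\bm h\|_1$ whenever $|T|\le s$. Hence $\|\bc+\bm h\|_1>\|\bc\|_1$ for all $s$-sparse $\bc$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Peaked polynomials.} Let $b=\lfloor\sqrt{d/p}\rfloor\to\infty$. Choose $p$ disjoint blocks of coordinates, each made of $b$ groups of $b$ coordinates. Let $\mathcal M\subset\Lambda$ consist of the multi-indices with a single $1$ in each block and zeros elsewhere.

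For a point $\bx$, select in each group a coordinate with the largest $|x_i|$. Let $A_r(\bx)$ be the set of the $b$ coordinates selected in block $r$, and let $m_r(\bx)$ be the mean of $|x_i|$ over $A_r(\bx)$. Write $\psi_1(x)=\sigma x$, so that $\sigma=\sqrt3$ or $\sigma=1$, and define
\begin{align*}
g_\bx(\bxi)=\prod_{r=1}^p\frac1b\sum_{i\in A_r(\bx)}\sgn(x_i)\,\psi_1(\xi_i).
\end{align*}
The coefficient vector of $g_\bx$ is supported on $\mathcal M$ and has $\ell_1$ norm at most one. Therefore
\begin{align}\label{eq:peak}
B(\bx)\ge g_\bx(\bx)=\sigma^p\prod_{r=1}^pm_r(\bx).
\end{align}

Under the uniform, Chebyshev or Gaussian law the $m_r$ are independent and identically distributed. Put $\zeta=(\E m_1^{-2})^{1/2}$. By convexity, $\E m_1^{-q}\le\E Y^{-q}$ for $q>0$, where $Y$ is the largest modulus in one group. For all three laws, $\Prob(Y\le y)\le y^b$ on $[0,1]$, so
\begin{align}\label{eq:neg}
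\E m_1^{-q}\le\E Y^{-q}\le b/(b-q)\qquad(0<q<b).
\end{align}
For the two bounded laws it follows that $1\le\zeta=1+o(1)$. For the Gaussian law, $\Prob(Y\le\sqrt{\log b})\le1/b$ when $b$ is large. The Cauchy--Schwarz inequality and~\eqref{eq:neg} with $q=4$ then give $\zeta^2\le C/\log b$.

\medskip\emph{The size of $\mu_\star$.} By~\eqref{eq:peak} and Jensen's inequality, $\mu_\star\ge(\sigma/\zeta)^{2p}$, with $\zeta$ computed for standard sampling. For Legendre polynomials this and $B^2\le3^p$ give $\mu_\star=3^{p-o(p)}$. They also bound the density of the coherence-optimal law relative to the uniform law:
\begin{align}\label{eq:dens}
\prod_rm_r^2\le B^2/\mu_\star\le\zeta^{2p}.
\end{align}

For Hermite polynomials we have $\mu_\star\ge(c\log b)^p$, and need an upper bound. The recurrence $\sqrt{k+1}\,\psi_{k+1}=x\psi_k-\sqrt k\,\psi_{k-1}$ gives $|\psi_k(x)|\le(1+|x|)^k$ by induction. Let $x_0=2\sqrt{\log(d/p)}$, $\lambda=(1+x_0)^{-2}$ and $W(x)=\sup_k\lambda^k\psi_k^2(x)$. Then $W=1$ on $[-x_0,x_0]$, and $\Prob(|\Xi_1|>x_0)\le(p/d)^2$. Since $\|\psi_k\|_{L_4}^2\le3^k$, for large $d/p$ we get
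\begin{align*}
\E W\le1+\frac pd\sum_{k\ge1}(3\lambda)^k\le1+\frac pd .
\end{align*}
As $B^2(\bxi)\le\lambda^{-p}\prod_iW(\xi_i)$, we conclude that $\mu_\star\le(e/\lambda)^p\le(C\log(d/p))^p$.

\medskip\emph{Part (a).} The hypotheses make $s$, $Q$ and $\log P\le p\log(d+1)$ at most $e^{o(p)}$. In the Hermite case $9^p=\mu_\star^{o(1)}$. Theorems~\ref{thm:leg} and~\ref{thm:herm} with $\beta=p$ therefore give (a), except for coherence-optimal sampling.

For that case fix $0<\eta<\log2$ and let $G=\{\prod_rm_r\ge e^{-\eta p}\}$. By Markov's inequality and~\eqref{eq:neg} with $q=2/\eta$, the uniform probability of $G^c$ is eventually at most $4^{-p}$. With probability tending to one, $N_0=\lceil(2e^\eta)^p\rceil$ uniform samples recover $\bc$ and all lie in $G$. Hence $N_0$ samples from the uniform law conditioned on $G$ also recover $\bc$ with probability tending to one. By~\eqref{eq:dens}, the coherence-optimal law is a mixture in which this conditioned law has weight at least $e^{-2\eta p}/2$. If $N\ge(2e^{4\eta})^p$, then with probability tending to one at least $N_0$ samples come from that component. Since $\eta$ can be arbitrarily small, (a) follows.

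\medskip\emph{Part (b).} Write $g_n=g_{\bxi^{(n)}}$, and let $\bm F$ be the $N\times N$ matrix with entries $F_{n'n}=g_n(\bxi^{(n')})/g_{n'}(\bxi^{(n')})$. Its diagonal entries equal one. Let $n'\ne n$ and condition on $\bxi^{(n)}$. Under the three product laws, a fixed signed average of $b$ coordinates of $\bxi^{(n')}$ has second moment at most $1/b$. Applying the Cauchy--Schwarz inequality in each block gives
\begin{align*}
\E|F_{n'n}|\le(\zeta/\sqrt b)^p .
\end{align*}
For coherence-optimal sampling, \eqref{eq:dens} gives the uniform bound multiplied by $\zeta^{4p}$. Since $N\le\mu_\star\le(C\log b)^p$, in all cases $\E\sum_{n'\ne n}|F_{n'n}|\to0$. So with probability tending to one, $\bm F$ is invertible and $\|\bm F^{-1}\|_{1\to1}\le2$.

Given $\bk$, put $v_n=\psi_\bk(\bxi^{(n)})/g_n(\bxi^{(n)})$ and $\bm z=\bm F^{-1}\bm v$. The polynomial $\sum_nz_ng_n$ agrees with $\psi_\bk$ at every sample. Its coefficients are supported on $\mathcal M$ and have $\ell_1$ norm at most $2\|\bm v\|_1$. If $\omega_\bk\ge\max_{\mathcal M}\omega$ and $\|\bm v\|_1<1/2$, the coefficient vector of $\psi_\bk$ is therefore not a minimizer. It suffices to find such a $\bk$ with $N\,\E|v_1|\to0$.

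For Chebyshev and Gaussian sampling, where $\omega\equiv1$, take $\bk=\bm0$. Then $\E|v_1|\le(\zeta/\sigma)^p\le\mu_\star^{-1/2+o(1)}$.

For uniform sampling take $\bk\in\mathcal M$ of largest weight. Since $|\xi_i|/m_r\le|\xi_i|+m_r^{-1}-1$, we have $\E|v_1|\le(\frac12+\zeta-1)^p=2^{-p+o(p)}$. Coherence-optimal sampling multiplies this bound by at most $\zeta^{2p}=e^{o(p)}$. In every case $N\,\E|v_1|\le\mu_\star^{-\epsilon+o(1)}\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:all}}

Recovery will produce a tensor of rank at most $N$ whose entries are nearly equal in modulus, on an exponential scale. We show that if $N$ is small, a typical factor of this tensor must resemble evaluation at a complex point where $|\psi_0|=\dots=|\psi_3|$. No such point exists.

We use the von Neumann entropy. A \emph{state} is a positive semidefinite matrix of trace one, and a unit vector $v$ defines the \emph{pure} state $vv^*$. Subscripts denote partial traces onto the indicated factors, and $\|\cdot\|_1$ denotes the trace norm. Let $S(\rho)=-\tr\rho\log\rho$ and $S(X|Y)=S(\rho_{XY})-S(\rho_Y)$. We need three standard facts~\cite{Wilde,AF}.
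\begin{enumerate}
\item[(E1)] $S(X|Y)$ is concave in the state, and $S(X_1\cdots X_n|Y_1\cdots Y_n)\le\sum_iS(X_i|Y_i)$.
\item[(E2)] For a mixture $\rho=\sum_a\pi_a\rho^a$, let $\chi=S(\rho)-\sum_a\pi_aS(\rho^a)$. Then $\chi\ge\frac12\sum_a\pi_a\|\rho^a-\rho\|_1^2$ (Pinsker). Also, $\chi$ is at least the mutual information between $a$ and the outcome of any fixed measurement of $\rho^a$ (Holevo).
\item[(E3)] If $\|\rho_{XY}-\rho'_{XY}\|_1=t<1$, the two values of $S(X|Y)$ differ by at most $4t\log\dim X+2h(t)$, where $h$ is the binary entropy (Alicki--Fannes).
\end{enumerate}
Let $m=\min(d,\lfloor p/3\rfloor)$ and $n=\lfloor m/2\rfloor$. By decreasing $c$ we may assume $n\ge1$.

\medskip\emph{Step 1: a flat tensor.} Regard $\mathcal K=\{0,1,2,3\}^m$ as a subset of $\Lambda$. By averaging, fix points for which the unit vectors of at least half the indices $\bk\in\mathcal K$ are recovered. For each such $\bk$, linear programming duality gives a vector in the row space of $\bm\Psi$ with maximum norm one and $\bk$th entry one.

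Restrict the row space to $\mathcal K$. By Auerbach's lemma it has a basis $\tau^1,\tau^2,\dots$ of at most $N$ vectors of maximum norm one, in which every vector of maximum norm one has coefficients of modulus at most one. So $\sum_l|\tau^l_\bk|\ge1$ for at least half of the $\bk$, and some $\tau^l$ has mean absolute entry at least $1/(2N)$. Normalizing it in $\ell_2$ gives a unit vector $\tau\in(\mathbb C^4)^{\otimes m}$ with
\begin{align}\label{eq:flat}
|\tau_\bk|^2\le4N^2\,4^{-m}\qquad(\bk\in\mathcal K).
\end{align}

Let $\varphi(x)=(\psi_0(x),\dots,\psi_3(x))$. Call a tensor \emph{$N$-term} if it is a complex linear combination of at most $N$ products $\bigotimes_i\varphi(x_i)$. Then $\tau$ is $N$-term, and contracting a factor with any vector preserves this property. Every partial trace of the state of an $N$-term unit vector has rank at most $N$, and so has entropy at most $\log N$.

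\medskip\emph{Step 2: an inequality for one factor.} No $x\in\mathbb C$ satisfies $|\psi_1(x)|=|\psi_2(x)|=|\psi_3(x)|=1$. For Hermite polynomials, the first two conditions force $x^2=\pm\ii$, and then $|\psi_3(x)|^2=5/3$. For Legendre polynomials they force $3x^2=(3\pm4\ii)/5$, and then $|\psi_3(x)|^2=91/27$.

Since $\psi_0,\dots,\psi_3$ form a basis of the cubic polynomials, there is an injective linear map $H:\mathbb C^4\to\mathbb C^2\otimes\mathbb C^3$ with
\begin{align*}
H\varphi(x)=c_0\,(1,x)\otimes(1,x,x^2).
\end{align*}
Choose $c_0>0$ so that $\|H\|\le1$. Each $Hv$ is a $2\times3$ Hankel matrix with first entry $c_0v_0$. If $v_0\ne0$ and $Hv$ has rank one, its second row is $x$ times its first for some $x\in\mathbb C$, and then $v=v_0\varphi(x)$. Hence $Hv$ has rank two whenever $|v_0|=\dots=|v_3|=1/2$.

Adjoin orthogonal unit vectors $e,e'$ to form $X=\mathbb C^2\oplus\mathbb Ce$ and $Y=\mathbb C^3\oplus\mathbb Ce'$. Complete $H$ to a channel into $X\otimes Y$ by
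\begin{align*}
\mathcal H(\rho)=H\rho H^*+\tr\big((I-H^*H)\rho\big)\,(e\otimes e')(e\otimes e')^* .
\end{align*}
For a state $\rho$ on $\mathbb C^4$, let $\Gamma(\rho)=-S(X|Y)$, computed in $\mathcal H(\rho)$. Let $\Delta(\rho)\ge0$ be $\log4$ minus the Shannon entropy of the diagonal of $\rho$.

If $S(\rho)=\Delta(\rho)=0$, then $\rho=vv^*$ with all $|v_k|=1/2$. In this case $\Gamma(\rho)$ equals $\|Hv\|^2$ times the entropy of the $Y$-marginal of $Hv/\|Hv\|$. This is positive because $Hv$ has rank two. The functions $S,\Delta,\Gamma$ are continuous on the compact set of states. So there are constants $\eta,K>0$ such that
\begin{align}\label{eq:site}
\Gamma(\rho)+K\big(S(\rho)+\Delta(\rho)\big)\ge\eta\quad\text{for every state }\rho\text{ on }\mathbb C^4 .
\end{align}

\emph{Step 3: conditioning.} Fix finitely many $w_a\in\mathbb C^4$ such that the matrices $w_aw_a^*$ sum to $I$ and span all $4\times4$ matrices. Such vectors are obtained by multiplying any spanning family by $(\sum_aw_aw_a^*)^{-1/2}$. There are then fixed matrices $W_a$ with $Z=\sum_a(w_a^*Zw_a)W_a$ for all $Z$. To \emph{measure} a factor of a unit tensor is to apply $w_a^*$ to that factor and renormalize, where the outcome $a$ is drawn with probability equal to the squared norm of the result.

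Draw $j,l$ independently and uniformly from $\{0,\dots,n-1\}$. Then draw, uniformly, disjoint sets $A,D\subset\{1,\dots,m\}$ of sizes $j,l$ and a further factor $i\notin A\cup D$. Measure the factors of $\tau$ in $A$, and let $\rho$ be the resulting pure state on $U=A^c$. It comes from an $N$-term vector. Also $|U|\ge n$, and $i$ is uniform on $U$ given $A$ and the outcomes. We bound the expectation of each term of~\eqref{eq:site} at $\rho_i$.

\emph{The term $\Gamma$.} The channel $\mathcal H$ has a Kraus representation consisting of $H$ and operators of the form $(e\otimes e')w^*$. Each of these sends every $\varphi(x)$ to a product vector. Hence $\mathcal H^{\otimes U}(\rho)$ is a mixture of pure states of Schmidt rank at most $N$ between all the $X$ factors and all the $Y$ factors. Each such pure state has conditional entropy at least $-\log N$. By (E1), $\sum_{i'\in U}\Gamma(\rho_{i'})\le\log N$. Thus
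\begin{align}\label{eq:G}
\E\,\Gamma(\rho_i)\le(\log N)/n .
\end{align}

\emph{The term $\Delta$.} Fix $A$, and read the factors in $U$ in the standard basis. Averaged over the outcomes on $A$, the result has the marginal law of $|\tau_\bk|^2$. By~\eqref{eq:flat}, its entropy is at least $|U|\log4-\log(4N^2)$. By (E2), conditioning on the outcomes on $A$ lowers this entropy by at most the entropy of the $U$-marginal of $\tau\tau^*$, which is at most $\log N$. Subadditivity of Shannon entropy now gives
\begin{align}\label{eq:D}
\E\,\Delta(\rho_i)\le\log(4N^3)/n .
\end{align}

\emph{The term $S$.} For $j+l\le m$, let $\Sigma(j,l)\in[0,\log N]$ be the mean of $S(\rho_D)$ when $|A|=j$ and $|D|=l$. Measuring factor $i$ as well decomposes $\rho_D=\sum_a\pi_a\rho_D^a$. Let $\chi$ be the corresponding quantity in (E2). Telescoping in $j$ and in $l$, respectively,
\begin{align*}
\E\chi=\E[\Sigma(j,l)-\Sigma(j+1,l)]\le\frac{\log N}{n},\qquad
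\E S(i|D)=\E[\Sigma(j,l+1)-\Sigma(j,l)]\le\frac{\log N}{n}.
\end{align*}
Moreover $\rho_{iD}-\rho_i\otimes\rho_D=\sum_aW_a\otimes\pi_a(\rho_D^a-\rho_D)$, which has trace norm at most $C\sqrt\chi$ by (E2). The conditional entropy in the state $\rho_i\otimes\rho_D$ is $S(\rho_i)$. Fix $\epsilon>0$. For small $\chi$ we apply (E3), and otherwise the general bound $S(\rho_i)-S(i|D)\le2\log4$. This gives $S(\rho_i)\le S(i|D)+\epsilon+C_\epsilon\chi$, with $C_\epsilon$ depending only on $\epsilon$. Hence
\begin{align}\label{eq:S}
\E S(\rho_i)\le\epsilon+(1+C_\epsilon)(\log N)/n .
\end{align}

Take $\epsilon=\eta/(2K)$ and insert~\eqref{eq:G}--\eqref{eq:S} into~\eqref{eq:site}. This gives $\log(4N^3)\ge cn$. Since $\min(d,p)\le6n+5$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:curve}}

\emph{Comparison with monomials.} The zeros of $\psi_k$ are real and symmetric about the origin. So $\psi_\bj(R\bm z)/\omega_\bj$ is a product of factors $z_i$ and $z_i^2-x^2/R^2$, where $x$ runs over the positive zeros of the $\psi_{j_i}$. For Legendre polynomials the sum of these $x^2$ is at most $p/2$. For Hermite polynomials it is $\sum_ij_i(j_i-1)/2\le p^2/2$. In both cases it is at most $R^2/50$, and therefore
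\begin{align}\label{eq:pert}
\frac{\psi_\bj(\bxi)}{\omega_\bj}=(\bxi/R)^\bj+\sum_{\bj'\in\Lambda}e_{\bj\bj'}(\bxi/R)^{\bj'},\qquad\sum_{\bj'}|e_{\bj\bj'}|\le e^{1/50}-1<\frac1{40}.
\end{align}

\emph{Complex values from real samples.} Let $g$ be a real polynomial of order at most $p$. Then $g(\bx_{l,r}(t))$ has degree at most $2p$ in $t$, and $\bx_{l,r}(\ii)=Re^{\ii r\bm\theta_l}$. If $\lambda_q$ is the value at $\ii$ of the Lagrange polynomial of the node $t_q$, then
\begin{align}\label{eq:extra}
g(Re^{\ii r\bm\theta_l})=\sum_{q=1}^{2p+1}\lambda_q\,g(\bx_{l,r}(t_q)).
\end{align}
Let $\mathsf T$ be the Chebyshev polynomial of degree $2p+1$, whose zeros are the numbers $2Rt_q$. Then $\lambda_q=\mathsf T(2\ii R)/\big((2\ii R-2Rt_q)\mathsf T'(2Rt_q)\big)$. Since $|\mathsf T(2\ii R)|\le(5R)^{2p+1}$ and $|\mathsf T'(2Rt_q)|\ge2p+1$, we have
\begin{align}\label{eq:leb}
\sum_q|\lambda_q|\le(5R)^{2p+1}/(2R).
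\end{align}

\emph{Test vectors.} Consider the normalized Fej\'er kernel
\begin{align*}
F(\phi)=\sum_{|r|<M}\frac{M-|r|}{M^2}e^{\ii r\phi}=\Big(\frac{\sin(M\phi/2)}{M\sin(\phi/2)}\Big)^2 .
\end{align*}
It has mean $1/M$, satisfies $0\le F\le F(0)=1$, and obeys $F(\phi)\le\pi^2/(M\phi)^2$ for $0<|\phi|\le\pi$. Let $T_l$ be the set of $\bk\in T$ for which $\bm\theta_l\cdot\bk$ is at distance at least $2\pi/M$, modulo $2\pi$, from $\bm\theta_l\cdot\bk'$ for every other $\bk'\in T$. For $\bk\in T$ define
\begin{align*}
\mathcal Y_\bk(g)=\frac1L\sum_{l:\ \bk\in T_l}\ \sum_{|r|<M}\frac{M-|r|}{M^2}\,e^{-\ii r\bm\theta_l\cdot\bk}\,g(Re^{\ii r\bm\theta_l}).
\end{align*}
The terms with $r$ and $-r$ are complex conjugates. By~\eqref{eq:extra}, $\mathcal Y_\bk(g)=\sum_ny_\bk(n)g(\bxi^{(n)})$ for a real vector $\bm y_\bk$ whose entry at the sample $(l,r,q)$ has modulus at most $2|\lambda_q|/(LM)$. By~\eqref{eq:leb} and $R\ge\sqrt{2p+1}$,
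\begin{align}\label{eq:ynorm}
\sqrt N\|\bm y_\bk\|_2\le2\sqrt{2p+1}\sum_q|\lambda_q|\le(5R)^{2p+1}.
\end{align}

\emph{Verification of~\eqref{eq:dual}.} On monomials,
\begin{align*}
V^0_{\bk\bj}:=\mathcal Y_\bk\big((\bxi/R)^\bj\big)=\frac1L\sum_{l:\ \bk\in T_l}F\big(\bm\theta_l\cdot(\bj-\bk)\big).
\end{align*}
Consequently, for each $\bj\in\Lambda$,
\begin{align*}
\sum_{\bk\in T}|V^0_{\bk\bj}-\delta_{\bk\bj}|=\frac1L\sum_{l=1}^LX_l,\qquad
X_l=\bm1_{\{\bj\in T\setminus T_l\}}+\sum_{\bk\in T_l\setminus\{\bj\}}F\big(\bm\theta_l\cdot(\bj-\bk)\big).
\end{align*}
The $X_l$ are independent. By the separation that defines $T_l$, the last sum is at most $2\big(1+\sum_{n\ge1}(2n)^{-2}\big)<3$. Hence $0\le X_l\le4$.

For distinct multi-indices $\bj,\bk$, the phase $\bm\theta_l\cdot(\bj-\bk)$ is uniform modulo $2\pi$. So the indicator has mean at most $2s/M$. The sum, enlarged to all of $T\setminus\{\bj\}$, has mean at most $s/M$. Thus $\E X_l\le3/200$. By Hoeffding's inequality and a union bound,
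\begin{align*}
\sum_{\bk\in T}|V^0_{\bk\bj}-\delta_{\bk\bj}|\le\frac1{20}\quad\text{for all }\bj\in\Lambda,
\end{align*}
except with probability at most $Pe^{-cL}\le e^{-\beta}$. On this event, \eqref{eq:pert} shows that $V_{\bk\bj}=\mathcal Y_\bk(\psi_\bj/\omega_\bj)$ satisfies
\begin{align*}
\sum_{\bk\in T}|V_{\bk\bj}-\delta_{\bk\bj}|\le\frac1{20}+\frac1{40}\cdot\frac{21}{20}<\frac1{10}\qquad(\bj\in\Lambda).
\end{align*}
Lemma~\ref{lem:dual} and~\eqref{eq:ynorm} give the error bound. Recovery is the case $\delta=0$, $\bc_{T^c}=\bm0$.\qed

\section{Conclusions}

The minimal coherence overestimates the cost of recovering a sparse PC expansion. For the unweighted problem in the regime of Theorem~\ref{thm:sharp}, about $\sqrt{\mu_\star}$ samples suffice in both bases, and coherence-optimal sampling of Legendre polynomials is exponentially worse than Chebyshev sampling. The unweighted problem nevertheless has exponential cost for every choice of points. With explicit weights and curve sampling, the exponential factor is replaced by the order $p$.

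We have not determined the best exponent for the unweighted problem over all point sets. We also leave open whether the factor $Q$ in Theorem~\ref{thm:leg} can be made polynomial in $s$, and how far the factor $p$ and the noise amplification in Theorem~\ref{thm:curve} can be reduced.

\end{document}
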